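# On the limiting shape of estimated density ridges for multivariate long-memory processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimation of a density ridge, above a fixed positive level, when an i.i.d. signal is perturbed by a long-memory linear process and both have finite variance. We use a transversality condition that holds for an open dense set of signal distributions and permits multiple eigenvalues of the Hessian. Under this condition, and for suitable kernels and bandwidths, the estimated ridge is to first order a random translate of the true ridge. This yields the limit law of the Hausdorff distance. With third moments and memory parameter $d>1/4$, we also find the limit law of the size of the remaining deformation. We construct confidence regions that require no knowledge of the dependence parameters. They are asymptotically valid without transversality and asymptotically exact with it. For transversal ridges, Gaussian FARIMA$(0,d,0)$ errors and unknown location, a recentered estimator attains the asymptotic minimax bound, including its constant.

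*MSC:* 62M10, 62G07, 62G15, 62G20, 60F17

*Keywords:* ridge, long-range dependence, Hausdorff distance, multiple eigenvalues, confidence region, Rosenblatt distribution

## 1 Introduction

Let $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^m$ be observations of the form

$$\mathbf Y_t=\mu_t+\mathbf X_t,\qquad \mathbf X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j}\quad(t\in\mathbb Z).\tag{1.1}$$

Here $(\mu_t)$ and $(\varepsilon_t)$ are independent i.i.d. sequences with finite variance, and the matrices $A_j$ decay like $j^{d-1}$ for some $d\in(0,1/2)$. Write $p$ for the density of $\mathbf Y_t$ and $\lambda_1\ge\dots\ge\lambda_m$ for the eigenvalues of its Hessian. On the $k$-dimensional ridge of $p$, the last $m-k$ eigenvalues are nonpositive, and the projection $G$ of $\nabla p$ onto the corresponding eigenvectors vanishes. Our subject is inference for the part $R$ of the ridge on which $p\ge\tau$, for a fixed $\tau>0$.

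Beran and Telkmann [4] introduced this problem, building on [3]; modes are treated in [5]. To our knowledge, their Theorem 4 is the strongest available result on ridges under long memory. It is a functional limit theorem for $n^{1/2-d}(\hat G-G)$. It assumes that the innovations have an infinitely differentiable density and more than four moments, and that $\lambda_k>\dots>\lambda_m$. It does not give the distance between the estimated and the true ridge. Multiple eigenvalues and the estimation of the nuisance parameters are left open in [4, Sect. 6].

For independent data, Hausdorff rates and confidence regions are derived in [6, 12, 20]. Self-intersections are admitted in [21], and a dynamical notion of ridge is studied in [22]. These papers keep $\lambda_k-\lambda_{k+1}$ away from zero near the ridge. The generic singularities of ridges of smooth functions are described in [9, 17]. Expansions of empirical processes and kernel estimators for long-memory linear processes are given in [15, 27, 28], and their leading term is known to disappear when the mean is estimated (see, e.g., [16]).

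We strengthen the theorem of [4] as follows, for suitable kernels and bandwidths. One fixed choice works for all $d$.

1. The functional limit theorem holds on compact subsets of $\{\lambda_k>\lambda_{k+1}\}$ for all nondegenerate innovations with finite variance. For innovations with a bounded density, compactly supported kernels and polynomial bandwidths with negligible bias, we find the exact bandwidth threshold within the range of uniform consistency (Theorem 2).
2. Under a generic transversality condition that permits $\lambda_k=\lambda_{k+1}$ (Theorem 3), the estimated ridge itself satisfies
$$d_H\big(\hat R,\;R+\bar{\mathbf Y}_n-\mathbf E\mathbf Y_1\big)=o_P(n^{d-1/2}),$$
where $d_H$ is the Hausdorff distance. With third moments and $d>1/4$, this distance multiplied by $n^{1-2d}$ has a limit law. This is our main result (Theorem 4).
3. A data-driven confidence region is asymptotically valid for each model, with no geometric assumption. It is asymptotically exact under transversality (Theorem 5). In comparison, the nominal 95% region of [4] has limiting coverage 91.9% for a circular ridge in the plane (Corollary 1).
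4. Under transversality, a recentered estimator has a strictly smaller limiting error than $\hat R$. It is asymptotically minimax for Gaussian FARIMA$(0,d,0)$ errors with unknown location (Theorem 6).

Section 2 contains the assumptions and an expansion of the kernel estimator. The projected gradient is treated in Section 3 and the ridge in Section 4. Two examples follow in Section 5, and Section 6 lists what remains open. All theorems are proved in the appendix.

## 2 Basic definitions and notation

Fix $1\le k<m$ and $\tau>0$. For vectors, matrices and tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. We set $\|f\|_{C^r}=\sum_{j\le r}\sup_y|D^jf(y)|$ and $\mathbb B(r)=\{y:|y|\le r\}$. Sums of sets are Minkowski sums.

DEFINITION 1. Let $f\in C^2(\mathbb R^m)$, and let $\lambda_1(y)\ge\dots\ge\lambda_m(y)$ be the eigenvalues of $\nabla^2f(y)$. The ridge $R(f)$ consists of all $y$ such that
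$$f(y)\ge\tau,\qquad\lambda_{k+1}(y)\le0,\qquad\langle\nabla f(y),v_i\rangle=0\quad(i>k)$$
for some orthonormal basis $v_1,\dots,v_m$ of corresponding eigenvectors. The subset on which $f>\tau$ and $\lambda_{k+1}<\min(0,\lambda_k)$ is denoted by $R^\circ(f)$.

*Remark 1.* The ridge of [4], cut at level $\tau$, lies between $R^\circ(f)$ and $R(f)$, however eigenvectors are chosen at ties. Such a cut is also made in the simulations of [4].

The following assumptions are in force throughout.

(A1) In (1.1), $A_0=I$. The $\varepsilon_t$ are i.i.d. with mean zero and invertible covariance matrix $\Sigma_\varepsilon$. The $\mu_t$ are i.i.d. and independent of $(\varepsilon_t)$, with $\mathbf E|\mu_t|^2<\infty$ and mean $\theta$.

(A2) $j^{1-d}A_j\to A_\infty$ for some $d\in(0,1/2)$ and some invertible $A_\infty$.

(K1) $K$ is a real Schwartz function with integral one, and $h=h_n\to0$.

Two further assumptions are used only where stated.

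(A3) $\mathbf E|\varepsilon_t|^3<\infty$.

(A4) $\varepsilon_t$ has a bounded density, and $nh^m\ge\log n$.

Put $a_n=n^{d-1/2}$, $\gamma=1/(1-d)\in(1,2)$, $\Delta_n=\bar{\mathbf Y}_n-\theta$, and
$$U_n=\frac1n\sum_{t=1}^n\ \sum_{j,l\ge1,\ j\ne l}A_j\varepsilon_{t-j}(A_l\varepsilon_{t-l})^{\mathrm T},\qquad S_n=U_n-\Delta_n\Delta_n^{\mathrm T}.$$
Let $W$ be a two-sided Brownian motion with covariance $A_\infty\Sigma_\varepsilon A_\infty^{\mathrm T}$, and let
$$f_1(x)=\int_0^1(t-x)_+^{d-1}\,dt,\qquad f_2(x,x')=\int_0^1(t-x)_+^{d-1}(t-x')_+^{d-1}\,dt.$$
Define
$$Z=\int f_1\,dW,\qquad S=\iint f_2(x,x')\,dW(x)\,dW(x')^{\mathrm T}-ZZ^{\mathrm T}.$$
The vector $Z$ is centered normal with an invertible covariance matrix $V$. The double Wiener–Itô integral, a Rosenblatt matrix, exists for $d>1/4$.

**Lemma 1.** (i) *We have $|\mathbf Ee^{i\langle u,\mathbf X_t\rangle}|\le Ce^{-c|u|^\gamma}$ for some $c,C>0$. Hence $\mathbf X_t$ and $\mathbf Y_t$ have real analytic densities $p_X$ and $p$, which vanish at infinity together with all derivatives.*

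(ii) *We have $a_n^{-1}\Delta_n\to_d Z$ and $U_n=O_P(a_n^2+n^{-1/2}\log n)$. If $d>1/4$, then $(a_n^{-1}\Delta_n,a_n^{-2}S_n)\to_d(Z,S)$.*

Part (ii) is classical (see [7, 25]). From now on $\tau<\max p$. Then $R=R(p)$ is compact, and it is nonempty since it contains the maximizers of $p$. With $K_h=h^{-m}K(\cdot/h)$, define
$$\hat p(y)=\frac1n\sum_{t=1}^nK_h(y-\mathbf Y_t),\qquad p_h=K_h\star p,\qquad\hat R=R(\hat p).$$
Set $\sigma_{n,r}=\{\log n/(nh^{m+2r})\}^{1/2}$ under (A4), and $\sigma_{n,r}=n^{-1/2}h^{-m-r-2}$ otherwise. Finally, let
$$\rho_{n,r}=\sigma_{n,r}+\|p_h-p\|_{C^r}+n^{-1/2}\log n.$$

**Theorem 1.** *Let $r\ge0$ be an integer.*

(i) *For some $c>0$,*
$$\|\hat p(\cdot+\Delta_n)-p\|_{C^r}=O_P(a_nn^{-c}+\rho_{n,r}).$$

(ii) *Under* (A3),
$$\big\|\hat p(\cdot+\Delta_n)-p-\tfrac12\langle S_n,\nabla^2p\rangle\big\|_{C^r}=o_P(a_n^2)+O_P(\rho_{n,r}).$$

*Remark 2.* Take $h=1/\log n$ and a kernel whose Fourier transform equals one near the origin, that is, a flat-top kernel [19]. Since $\gamma>1$, Lemma 1(i) and Fourier inversion show that the bias is smaller than every power of $1/n$. Thus
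$$\rho_{n,2}=O\big(n^{-1/2}(\log n)^{m+4}\big).$$
This choice does not depend on the model. It meets the bandwidth conditions of Theorems 2(i), 4, 5 and 6.

*Remark 3.* Theorem 1 and its proof remain valid for bandwidth matrices $H\to0$ as in [4], if $h$ in $\sigma_{n,r}$ and (A4) is the smallest eigenvalue of $H^{1/2}$. It can be applied to the gradient and to the Hessian with different bandwidths.

## 3 Asymptotic results for the projected gradient

Let $\Lambda=\{y:\lambda_k(y)>\lambda_{k+1}(y)\}$, where the eigenvalues are those of $\nabla^2p$. For $y\in\Lambda$, let $\Pi(y)$ be the orthogonal projection onto the span of $v_{k+1}(y),\dots,v_m(y)$. The function $G=\Pi\nabla p$ is smooth on $\Lambda$, and $G'$ denotes its Jacobian. The estimator $\hat G$ is obtained from $\hat p$ in the same way.

**Theorem 2.** *Let $\Omega\subset\Lambda$ be compact.*

(i) *If $\rho_{n,2}=o(a_n)$, then*
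$$n^{1/2-d}(\hat G-G)\Rightarrow-G'(\cdot)Z\quad\text{in }C(\Omega,\mathbb R^m).\tag{3.1}$$

(ii) *Suppose that* (A4) *holds, $K$ has compact support and $\Omega$ has an interior point. Suppose also that $h\le n^{-c}$ for some $c>0$, $\sigma_{n,2}\to0$ and $\|p_h-p\|_{C^2}=o(a_n)$. Then* (3.1) *holds if and only if*
$$n^{2d}h^{m+4}/\log n\to\infty.\tag{3.2}$$

*Remark 4.* The function $G_k$ of [4] lists the coordinates of $G$ in the basis $v_{k+1},\dots,v_m$. Where the corresponding eigenvalues are simple, the same proof gives (3.1) for $G_k$, with signs of eigenvectors matched as in [4]. Their limit process is therefore $-G_k'Z$.

Theorem 4 of [4] is stated without the logarithm in (3.2) and without the restriction to compact sets. Part (ii) shows that the logarithm is needed. Model 1 in Section 5 shows that the restriction cannot be omitted in general.

## 4 Ridge estimation

Eigenvectors can be discontinuous where $\lambda_k=\lambda_{k+1}$. We therefore treat the frame as a free variable. Let $\mathbb J=\mathbb R\times\mathbb R^m\times\mathrm{Sym}(m)$, and for $x=(y,Q)\in\mathbb R^m\times O(m)$ set
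$$F_f(x)=\big(f(y),\ Q^{\mathrm T}\nabla f(y),\ Q^{\mathrm T}\nabla^2f(y)Q\big)\in\mathbb J.$$
Let $\mathcal K$ be the set of $(t,g,B)\in\mathbb J$ such that
$$t\ge\tau,\qquad g_{k+1}=\dots=g_m=0,\qquad B=\mathrm{diag}(B_1,B_2),\qquad\lambda_{\max}(B_2)\le\min\{0,\lambda_{\min}(B_1)\},$$
where $B_1$ is a $k\times k$ block. Since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave, $\mathcal K$ is closed and *convex*. For $\delta\ge0$, put
$$R^\delta(f)=\Big\{y:\min_{Q\in O(m)}\mathrm{dist}\big(F_f(y,Q),\mathcal K\big)\le\delta\Big\}.$$
For $\delta=0$, this set is $R(f)$.

DEFINITION 2. A vector $\nu\in\mathbb J$ is normal to $\mathcal K$ at $z_0\in\mathcal K$ if $\langle\nu,z-z_0\rangle\le0$ for all $z\in\mathcal K$. The density $p$ is *regular* if, whenever $F_p(x)\in\mathcal K$, no nonzero normal vector at $F_p(x)$ is orthogonal to the range of the differential $F_p'(x)$.

*Remark 5.* This transversality condition is Robinson's constraint qualification [23] for the system $F_p(x)\in\mathcal K$. At a point of $R^\circ(p)$ all inequalities are strict. There it says that the equations $g_l=0$ and $B_{il}=0$ $(i\le k<l)$ have independent differentials. Turning $v_i$ toward $v_l$ changes $B_{il}$ at the rate $\lambda_l-\lambda_i\ne0$, so the second group of equations can be eliminated. What remains is the usual condition $\operatorname{rank}G'(y)=m-k$.

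**Theorem 3.** (i) *Fix $k$, $\tau$ and the law of $\mathbf X_t$. The distributions of $\mu_t$ for which $p$ is regular form a set that is open in the weak topology and dense in total variation.*

(ii) *If $p$ is regular, there are $\epsilon,C>0$ with the following property. If $\|g-p\|_{C^3}\le\epsilon$, $\|f-g\|_{C^2}+\delta\le\epsilon$ and $R^\circ(f)\subset T\subset R^\delta(f)$, then $T$ and $R(g)$ are nonempty and*
$$d_H\big(T,R(g)\big)\le C\big(\|f-g\|_{C^2}+\delta\big).$$

In particular, for regular $p$ the set $R$ is the closure of $R^\circ(p)$. The results below are then unaffected by the conventions mentioned in Remark 1.

**Theorem 4.** *Suppose that $p$ is regular and $\rho_{n,2}=o(a_n)$.*

(i) *We have*
$$d_H(\hat R,R+\Delta_n)=o_P(a_n)\qquad\text{and}\qquad n^{1/2-d}\,d_H(\hat R,R)\to_d|Z|.$$

(ii) *Under* (A3), $d_H(\hat R,R+\Delta_n)=O_P(n^{2d-1}+\rho_{n,2})$.

(iii) *For every symmetric matrix $B$, the limit*
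$$\kappa(B)=\lim_{t\downarrow0}t^{-1}d_H\Big(R\big(p+\tfrac t2\langle B,\nabla^2p\rangle\big),R\Big)$$
*exists, and $\kappa$ is Lipschitz. If* (A3) *holds, $d>1/4$ and $\rho_{n,2}=o(a_n^2)$, then*
$$\Big(n^{1/2-d}d_H(\hat R,R),\ n^{1-2d}d_H(\hat R,R+\Delta_n)\Big)\to_d\big(|Z|,\kappa(S)\big).$$
*Moreover, $\kappa(S)>0$ almost surely if $R^\circ(p)$ contains a critical point $y_0$ of $p$ with $\Pi(y_0)\nabla\partial_i\partial_jp(y_0)\ne0$ for some $i,j$.*

*Remark 6.* The limit in (i) depends neither on $k$ and $\tau$ nor on the shape of the ridge. If $\theta$ is known, then $\hat R-\Delta_n$ is an estimator, and it converges faster than the rate $n^{d-1/2}$ of [4]. In what follows, $\theta$ is unknown.

To calibrate a confidence region, we need the covariance of $\Delta_n$. We use the two-scale extrapolation of Hall, Jing and Lahiri [14]. With $\bar{\mathbf Y}_{i,b}=b^{-1}\sum_{t=1}^b\mathbf Y_{i+t}$, $b_1=\lceil n^{1/3}\rceil$ and $b_2=\lceil n^{2/3}\rceil$, let
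$$\hat\Sigma_b=\frac1{n-b+1}\sum_{i=0}^{n-b}(\bar{\mathbf Y}_{i,b}-\bar{\mathbf Y}_n)(\bar{\mathbf Y}_{i,b}-\bar{\mathbf Y}_n)^{\mathrm T},\qquad\hat q=\frac{\operatorname{tr}\hat\Sigma_{b_2}}{\operatorname{tr}\hat\Sigma_{b_1}},\qquad\hat V_n=\hat q\,\hat\Sigma_{b_2}.$$
Put $\hat q=1$ if a trace vanishes. Let $\alpha\in(0,1)$, and write $\chi_m^2(1-\alpha)$ for the $(1-\alpha)$-quantile of $\chi^2_m$. Define
$$\delta_n=\frac{(\operatorname{tr}\hat V_n)^{1/2}}{\log n},\qquad\hat E=\hat V_n^{1/2}\,\mathbb B\Big(\sqrt{\chi_m^2(1-\alpha)}\Big),\qquad C_\alpha=R^{\delta_n}(\hat p)+\hat E.$$

**Theorem 5.** *Suppose that $\rho_{n,2}=o(a_n/\log n)$.*

(i) *Whether or not $p$ is regular,*
$$\liminf_{n\to\infty}\mathbf P(R\subset C_\alpha)\ge1-\alpha,$$
*and $d_H(C_\alpha,R)=O_P(a_n^\vartheta)$ for some $\vartheta\in(0,1]$ depending on $p$, $k$ and $\tau$.*

(ii) *If $p$ is regular, then $\mathbf P(R\subset C_\alpha)\to1-\alpha$, and one may take $\vartheta=1$.*

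Theorem 4 also shows that $\hat R$ can be improved by replacing the sample mean with a better estimator of location. We use weights of the type introduced by Adenstedt [1] and Dahlhaus [8]. Let $w_t(s)$ be proportional to $\{t(n+1-t)\}^{-s}$, with $\sum_{t=1}^nw_t(s)=1$. Let $\hat d$ be the point of $[0,1/2]$ nearest to $1/2+3\log\hat q/(2\log n)$. Define
$$R_n^*=\hat R-\bar{\mathbf Y}_n+\sum_{t=1}^nw_t(\hat d)\mathbf Y_t,\qquad e(d)=\frac{(1+2d)\Gamma(1+d)\Gamma(2-2d)}{\Gamma(1-d)}.$$

**Theorem 6.** *Suppose that $p$ is regular and $\rho_{n,2}=o(a_n)$.*

(i) *We have $n^{1/2-d}d_H(R_n^*,R)\to_de(d)^{1/2}|Z|$, and $e(d)<1$.*

(ii) *Let $\varepsilon_t$ be Gaussian and $A_j=\Gamma(j+d)\{\Gamma(d)\,j!\}^{-1}I$. Fix the law of $\mu_t-\theta$ and let $\theta$ vary over $\mathbb R^m$. Then, for every $x>0$,*
$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_\theta\mathbf P_\theta\big(d_H(T_n,R)>a_nx\big)=\mathbf P\big(e(d)^{1/2}|Z|>x\big),$$
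*where $T_n$ ranges over all estimators whose values are nonempty compact sets. The limit is attained by $R_n^*$.*

*Remark 7.* The number $e(d)$ is the classical efficiency of the sample mean [1]. It is close to one; for instance, $e(1/4)\approx0.983$. So in the setting of (ii), no method improves much on $\hat R$.

## 5 Examples

In both models $m=2$ and $k=1$.

**Model 1.** Let $\mathbf X_t$ be standard normal, and let $\mu_t$ be uniform on the three cube roots of unity. Then
$$p(y)=p(0)\Big\{1-\tfrac14|y|^2+\tfrac1{24}(y_1^3-3y_1y_2^2)+O(|y|^4)\Big\},$$
so that
$$(\partial_1^2p-\partial_2^2p,\ 2\partial_1\partial_2p)=\tfrac12p(0)(y_1,-y_2)+O(|y|^2).$$
This zero is nondegenerate, so it persists under all weakly small changes of the law of $\mu_t$. At the perturbed zero, the Hessian is a negative multiple of $I$. Every orthonormal basis is then an eigenbasis, and the point lies in $R$ if $\tau<p(0)$. By Theorem 3(i), there is a nonempty open set of regular models whose ridge contains a point with $\lambda_1=\lambda_2$. Theorems 4–6 apply to all of them.

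In these regular models, $\nabla p\ne0$ at that point. Otherwise $F_p$ would not depend on $Q$ there, and $F_p'$ would have rank at most two, while the normal vectors fill a closed half of a three-dimensional space. On every small circle around the point, the eigendirections take all values. Hence $|G_k|=|G|$ varies by a fixed amount along arbitrarily short curves, and $G_k'$ is unbounded on $\Lambda$. The limit process $-G_k'Z$ is therefore almost surely unbounded on $\Lambda$.

**Model 2.** Let $p(y)=\psi(|y|)$, where $\psi$ has a unique global maximum at $r_0>0$ and $\psi''(r_0)<0$. Take $\tau$ close to $\psi(r_0)$. On $\{p\ge\tau\}$ we have $G(y)=\psi'(|y|)y/|y|$. Thus $R=R^\circ(p)$ is a circle and $p$ is regular. Since $\partial_1\partial_2^2p(r_0,0)=\psi''(r_0)/r_0\ne0$, the rate $n^{2d-1}$ in Theorem 4(iii) is exact.

For closed ridges such as this one, the limiting coverage of the region of [4] can be computed. That region consists of the $y$ with
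$$a_n^{-2}\,\hat G_k^{\mathrm T}\big(G_k'VG_k'^{\mathrm T}\big)^{-1}\hat G_k\le\chi^2_{m-k}(1-\alpha/2)\tag{5.1}$$
at which $\hat\lambda_{k+1}$ does not exceed a certain nonnegative threshold.

**Corollary 1.** *Let $1\le k<m$. Suppose that $\rho_{n,2}=o(a_n)$, $p$ is regular, $R=R^\circ(p)$, and $\lambda_{k+1},\dots,\lambda_m$ are simple on $R$. Then the probability that the region of* [4] *contains $R$ tends to*
$$\mathbf P\big(\chi_m^2\le\chi^2_{m-k}(1-\alpha/2)\big).$$

For $\alpha=0.05$, the limit is $0.919$ if $(m,k)=(2,1)$ and $0.830$ if $(m,k)=(3,2)$.

## 6 Final remarks

Under long memory, the leading error of the kernel estimator is a translation. It carries the singular points of a regular ridge along with the smooth ones, which is why the first-order limit does not involve the gaps between eigenvalues.

Several questions remain open. For densities that are not regular, we obtain valid and shrinking confidence regions, but no limit law for the Hausdorff distance. For $d\le1/4$, we obtain only an upper bound for the deformation. The coverage statements hold for each fixed model and are not claimed to be uniform, for instance as $d\downarrow0$. Finally, the choices of $h$ and $\delta_n$ are justified asymptotically, and we have not studied their performance in finite samples.

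## Appendix: Proofs

Let $\mathcal F_t=\sigma(\varepsilon_s,\mu_s:s\le t)$, $\bar u=1+|u|$ and $f^*(u)=\int e^{i\langle u,y\rangle}f(y)\,dy$. Positive constants $c,C$ may change from line to line. Fourier inversion gives
$$\|f\|_{C^r}\le C\int\bar u^r|f^*(u)|\,du.\tag{A.1}$$
The projection method used below comes from [15, 27, 28], and it is combined with Fourier inversion in [24]. Smoothness of the marginal law is deduced from products of characteristic functions in [13]. The role of the nonlinear one-innovation term when few moments exist is studied in [26].

**Lemma 2.** *For $1\le t\le n$ and $j\ge1$, let $D_{t,j}$ be $\mathcal F_{t-j}$-measurable with $\mathbf E[D_{t,j}\mid\mathcal F_{t-j-1}]=0$. Put $\bar D=n^{-1}\sum_{t,j}D_{t,j}$.*

(a) *If $1\le s\le2$ and $\|D_{t,j}\|_{L^s}\le c_j$, then $\|\bar D\|_{L^s}\le Cn^{1/s-1}\sum_jc_j$.*

(b) *If $s>0$ and $\|D_{t,j}\|_{L^2}\le j^{-1/2-s}$, then $\|\bar D\|_{L^2}\le C(n^{-s}+n^{-1/2}\log n)$.*

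*Proof.* For (a), apply the von Bahr–Esseen inequality [2] for martingale differences, $\mathbf E|\sum_tD_{t,j}|^s\le C\sum_t\mathbf E|D_{t,j}|^s$, for each $j$.

For (b), terms with different values of $l=t-j$ are orthogonal. Hence
$$\|\bar D\|_{L^2}^2\le n^{-2}\sum_{l<n}\Big(\sum_{t=1}^n(t-l)_+^{-1/2-s}\Big)^2.$$
If $s<1/2$, the inner sum is $O(n^{1/2-s})$ for $l\ge-n$ and $O(n|l|^{-1/2-s})$ for $l<-n$. If $s\ge1/2$, replace $s$ by $1/2$ and the first bound by $O(\log n)$. □

*Proof of Lemma 1.* (i) Let $\phi$ be the characteristic function of $\varepsilon_t$. Put $\phi_j=\phi(A_j^{\mathrm T}u)$ and $P_j=\prod_{1\le l<j}\phi_l$ for $1\le j\le\infty$. Since $\Sigma_\varepsilon$ is invertible, $|\phi(v)|\le e^{-c|v|^2}$ on some ball $|v|\le\delta_0$. By (A2), $|A_j^{\mathrm T}u|$ lies between two positive multiples of $j^{d-1}|u|$ for $j\ge j_0$.

Set $L=\lceil C_0\bar u^\gamma\rceil$ with $C_0$ large. For $|u|\ge1$, we have
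$$|A_j^{\mathrm T}u|\le\delta_0\quad(j\ge L),\qquad|A_j^{\mathrm T}u|\ge c_1>0\quad(j_0\le j\le2L).\tag{A.2}$$
The $L$ factors $|\phi_j|$ with $L\le j<2L$ are therefore bounded away from one. Consequently, for all $u$,
$$|P_j|\le Ce^{-c|u|^\gamma}\qquad(2L\le j\le\infty).\tag{A.3}$$
As $\gamma>1$, the inversion integrals for $p_X$ and $p$ define entire functions. The Riemann–Lebesgue lemma gives the behavior at infinity.

(ii) The matrix $A_j\varepsilon_{t-j}(\sum_{l>j}A_l\varepsilon_{t-l})^{\mathrm T}$ has $L^2$ norm $O(j^{2d-3/2})$. So Lemma 2(b) gives the bound for $U_n$.

Let $\tilde\Delta_n$ be the sample mean of $\tilde{\mathbf X}_t=\mathbf X_t-\varepsilon_t$. Then $\|\Delta_n-\tilde\Delta_n\|_{L^2}=O(n^{-1/2})$. Put $k_n(t,x)=n^{1-d}A_{\lceil nt\rceil-\lceil nx\rceil}$ if the index is positive, and $k_n(t,x)=0$ otherwise. Then, almost everywhere,
$$k_n(t,x)\to(t-x)_+^{d-1}A_\infty,\qquad|k_n(t,x)|\le C(t-x)_+^{d-1}.$$
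Now $a_n^{-1}\tilde\Delta_n$ is a linear form, and $a_n^{-2}U_n$ an off-diagonal quadratic form, in the variables $n^{-1/2}\varepsilon_s$. Their coefficient functions are $\int_0^1k_n(t,x)\,dt$ and, off the diagonal cells, $\int_0^1k_n(t,x)\otimes k_n(t,x')\,dt$. Since
$$\int(t-x)_+^{d-1}(t'-x)_+^{d-1}\,dx=c_d|t-t'|^{2d-1},\tag{A.4}$$
we have $f_1\in L^2$, and $f_2\in L^2$ if $d>1/4$. By dominated convergence, the coefficient functions tend in $L^2$ to $f_1A_\infty$ and, for $d>1/4$, to $f_2A_\infty\otimes A_\infty$.

The second moment of each form is at most a constant times the squared $L^2$ norm of its coefficient function. The same holds for the Wiener–Itô integrals. It therefore suffices to consider step functions with bounded support that vanish near the diagonal. For these, the forms are polynomials in normalized sums over disjoint blocks, and the central limit theorem gives joint convergence. The $L^2$ convergence also shows that $a_n^{-2}\operatorname{var}(\Delta_n)\to V$. □

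*Proof of Theorem 1.* Write $\hat p=\tilde p_n+M_n$, where
$$\tilde p_n(y)=\frac1n\sum_{t=1}^n\mathbf E[K_h(y-\mathbf Y_t)\mid\mathcal F_{t-1}].$$
Let $q=2$ for part (i) and $q=3$ for part (ii). Choose $\beta$ as follows:

- $\gamma<\beta<1+2d$ if $q=2$;
- $\beta=3/2$ if $q=3$ and $d\le1/4$;
- $\max(3/2,\gamma)<\beta<\min(2,6d)$ if $q=3$ and $d>1/4$.

This is possible because $(1-d)(1+2d)>1$, and $6d(1-d)>1$ for $d\in(1/4,1/2)$. In all cases $\gamma<\beta<2$ and $1\le q/\beta\le2$. Put
$$\eta_n=n^{\beta/q-1}+a_n^{1+q/2}+n^{-1/2}\log n.$$
Then $\eta_n=O(a_nn^{-c})$ if $q=2$, and $\eta_n=o(a_n^2)+O(n^{-1/2}\log n)$ if $q=3$.

*Step 1: the empirical characteristic function.* Fix $u$. Let $x=x_{t,j}=\langle u,A_j\varepsilon_{t-j}\rangle$ and $\xi=\xi_{t,j}=\sum_{l>j}x_{t,l}$. Successive conditioning gives, in $L^2$,
$$e^{i\langle u,\tilde{\mathbf X}_t\rangle}-P_\infty=\sum_{j\ge1}P_j(e^{ix}-\phi_j)e^{i\xi}.$$
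Set $T=1+(q-2)i\xi$ and $D_{t,j}=P_j(e^{ix}-\phi_j)e^{i\xi}-iP_\infty xT$. In the notation of Lemma 2,
$$\frac1n\sum_{t=1}^ne^{i\langle u,\tilde{\mathbf X}_t\rangle}=P_\infty\Big\{1+i\langle u,\tilde\Delta_n\rangle-\frac{q-2}2u^{\mathrm T}U_nu\Big\}+\bar D(u).\tag{A.5}$$

For $j\ge2L$, split $D_{t,j}$ into two martingale differences:
$$D_{t,j}=P_j(e^{ix}-\phi_j-ix)e^{i\xi}+ix\big\{P_j(e^{i\xi}-T)+(P_j-P_\infty)T\big\}.$$
We have $|e^{ix}-1-ix|\le2|x|^\beta$. By (A.3), the first term thus has $L^{q/\beta}$ norm at most $C\bar u^2e^{-c|u|^\gamma}j^{-\beta/\gamma}$, which is summable in $j$.

For the second term, the Marcinkiewicz–Zygmund inequality gives $\|\xi\|_{L^q}\le C\bar uj^{d-1/2}$. Moreover,
$$\|e^{i\xi}-T\|_{L^2}\le2\|\xi\|_{L^q}^{q/2},\qquad|P_j-P_\infty|\le C|P_j|\bar u^2j^{2d-1}.$$
Since $x$ and $\xi$ are independent, the second term has $L^2$ norm at most $C\bar u^4e^{-c|u|^\gamma}j^{-1/2-s}$, with $s=(1/2-d)(1+q/2)$.

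For $j<2L$, use $\|D_{t,j}\|_{L^2}\le|P_j|+C\bar u^2|P_\infty|$. The sum $N(u)$ of these bounds over $j<2L$ is at most $C\bar u^2$. Under (A4), $\sup_{|v|\ge c_1}|\phi(v)|<1$. By (A.2), $|P_j|$ then decreases geometrically for $j_0\le j\le2L$, uniformly in $|u|\ge1$. Hence $N(u)\le C$ under (A4). Lemma 2 now yields
$$\mathbf E|\bar D(u)|\le C\bar u^4e^{-c|u|^\gamma}\eta_n+Cn^{-1/2}N(u).\tag{A.6}$$

*Step 2: inversion.* Let $\chi$ be the characteristic function of $\mu_t+\varepsilon_t$. Multiplying (A.5) by $K^*(hu)\chi(u)$ turns its left side into $\tilde p_n^*$ and turns $P_\infty$ into $p_h^*$. The integral
$$\int\bar u^r|K^*(hu)\chi(u)|N(u)\,du$$
is always $O(h^{-m-r-2})$. Under (A4) it is $O(h^{-m/2-r})$ by the Cauchy–Schwarz inequality, because $|\chi|\le|\phi|\in L^2$. By (A.1) and (A.6),
$$\Big\|\tilde p_n-p_h+\langle\Delta_n,\nabla p_h\rangle-\frac{q-2}2\langle U_n,\nabla^2p_h\rangle\Big\|_{C^r}=O_P(\eta_n+\sigma'_{n,r}).\tag{A.7}$$
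Here $\sigma'_{n,r}=\sigma_{n,r}/\sqrt{\log n}$ under (A4), and $\sigma'_{n,r}=\sigma_{n,r}$ otherwise.

*Step 3: the martingale part.* We claim that
$$\|M_n\|_{C^r}=O_P(\sigma_{n,r}).\tag{A.8}$$
By orthogonality, $\|M_n^*(u)\|_{L^2}\le n^{-1/2}|K^*(hu)|$. With (A.1), this proves the claim when (A4) is not assumed.

Under (A4), the conditional density of $\mathbf Y_t$ given $\mathcal F_{t-1}$ is bounded by a constant. At a fixed $y$, each derivative of $M_n$ of order at most $r$ is a martingale sum. Its increments are bounded by $b=Cn^{-1}h^{-m-r}$, and its total conditional variance by $v=Cn^{-1}h^{-m-2r}$. By Freedman's inequality [11], its modulus exceeds $z$ with probability at most $2\exp\{-z^2/(2v+2bz)\}$. For $z=A\sigma_{n,r}$ and $A\ge1$, this is at most $2n^{-cA}$.

Apply this bound on a grid of mesh $n^{-A'}$ in $\mathbb B(n^{A'})$, choosing first $A'$ and then $A$ large. Between grid points, use the Lipschitz constant $Ch^{-m-r-1}\le Cn^{r+2}$. For $|y|>n^{A'}$, the derivatives of $K_h(y-\mathbf Y_t)$ of order at most $r$ are bounded by
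$$Ch^{-m-r}\big(n^{-A'}+\mathbf 1\{|\mathbf Y_t|>n^{A'}/2\}\big),$$
whose expectation is $O(1/n)$. This proves (A.8).

*Step 4: translation.* All derivatives of $p_h$ converge uniformly to those of $p$. Evaluate (A.7) at $y+\Delta_n$ and expand about $y$. The terms linear in $\Delta_n$ cancel, and the quadratic ones add up to $-\frac12\Delta_n^{\mathrm T}\nabla^2p_h(y)\Delta_n$. The remainder is $O_P(a_n^3+a_n|U_n|)$ in $C^r$. Both assertions now follow from (A.8), Lemma 1(ii) and the bounds on $\eta_n$. □

*Proof of Theorem 2.* (i) The projection onto the last $m-k$ eigenvectors is a smooth function of a symmetric matrix as long as $\lambda_k>\lambda_{k+1}$. By Theorem 1(i), uniformly on $\Omega$,
$$\hat G(y)=G(y-\Delta_n)+o_P(a_n)=G(y)-G'(y)\Delta_n+o_P(a_n).$$
Now apply Lemma 1(ii).

(ii) Put $\sigma=\sigma_{n,2}$. Condition (3.2) says that $\sigma=o(a_n)$, so it is sufficient. Suppose that it fails, and pass to a subsequence on which $\sigma\ge ca_n$.

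Since $p$ is analytic and nonconstant, $\Omega$ has an interior point $y_0$ with $\nabla p(y_0)\ne0$. Then also $p(y_0)>0$. At $y_0$, the derivative of the projected gradient with respect to the Hessian is
$$\mathcal LB=\sum_{i\le k<l}\frac{v_i^{\mathrm T}Bv_l}{\lambda_l-\lambda_i}\big(v_iv_l^{\mathrm T}+v_lv_i^{\mathrm T}\big)\nabla p(y_0).$$
This linear map is not zero. Let $\ell$ be one of its nonzero coordinates. By (A.7), and by (A.8) with $r=1,2$, we have uniformly for $|y-y_0|\le\sqrt h$
$$\hat G(y)-G(y)=-G'(y_0)\Delta_n+\mathcal L\nabla^2M_n(y)+o_P(\sigma).$$
If (3.1) held, tightness would force the oscillation of $\ell(\nabla^2M_n)$ on this ball to be $o_P(\sigma)$. We show that its maximum on the ball is at least $c\sigma$ with probability tending to one. The same argument applies to $-\ell$, which gives a contradiction.

The function $\varphi=\ell(\nabla^2K)$ has compact support. It is not identically zero, as its Fourier transform shows near the origin. Choose $N\ge ch^{-m/2}$ points $y_i$ in the ball such that the functions $\varphi_i=\varphi((y_i-\cdot)/h)$ have disjoint supports. For small $\epsilon>0$, put
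$$\zeta_{t,i}=\varphi_i(\mathbf Y_t)-\mathbf E[\varphi_i(\mathbf Y_t)\mid\mathcal F_{t-1}],\qquad s=\Big(\frac{\epsilon\log n}{nh^m}\Big)^{1/2},\qquad L_i=\prod_{t=1}^n(1+s\zeta_{t,i}).$$
Since $s\to0$, the factors are eventually positive. The conditional expectation of $\zeta_{t,i}\zeta_{t,j}$ is $O(h^m)$ for $i=j$ and $O(h^{2m})$ otherwise. Therefore
$$\mathbf EL_i=1,\qquad\mathbf EL_i^2\le n^{C\epsilon},\qquad\mathbf EL_iL_j\le e^{C\epsilon h^m\log n}=1+o(1)\quad(i\ne j).$$
As $N$ grows at least like a power of $n$, we get $N^{-1}\sum_iL_i\to1$ in $L^2$ for small $\epsilon$. So, with probability tending to one, $L_i\ge1/2$ for some $i$. Since $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$, this index satisfies
$$\sum_t\zeta_{t,i}\ge\frac s4\sum_t\zeta_{t,i}^2-\frac{\log2}s.$$

Apply Theorem 1(i) with $r=0$ and the kernel $\varphi^2/\int\varphi^2$. It shows that $(nh^m)^{-1}\sum_t\varphi_i^2(\mathbf Y_t)\to p(y_0)\int\varphi^2$ in probability, uniformly in $i$. Also $\zeta_{t,i}^2\ge\varphi_i^2(\mathbf Y_t)/2-Ch^{2m}$. Hence, with probability tending to one,
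$$\max_i\ell\big(\nabla^2M_n(y_i)\big)=\max_i\frac1{nh^{m+2}}\sum_t\zeta_{t,i}\ge csh^{-2}=c\sqrt\epsilon\,\sigma.\qquad\square$$

*Proof of Theorem 3.* (i) By (A.1), Lemma 1(i) and dominated convergence, weak convergence of the law of $\mu_t$ implies convergence of $p$ in $C^3$. Suppose that nonregular densities $p_j$ converge to $p$. Let $x_j$ and unit normals $\nu_j$ violate Definition 2 for $p_j$. The $x_j$ stay in a compact set, because $p_j\ge\tau$ at their base points. Any limit point of $(x_j,\nu_j)$ violates the definition for $p$. This proves openness.

For density, fix $y$. We claim that the triples (value, gradient, Hessian) at $y$ of the functions $p_X(\cdot-z)-p$, $z\in\mathbb R^m$, span $\mathbb J$. Otherwise some nonzero differential operator with constant coefficients would map $p_X$ to a constant, necessarily zero. Its symbol would then vanish near the origin, where $p_X^*\ne0$. This is impossible.

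Let $\mathcal O$ be an open ball containing $\{p\ge\tau/2\}$. By compactness, finitely many points $z_1,\dots,z_N$ give the spanning property for all $y\in\overline{\mathcal O}$. Consider
$$p_\pi=p+\sum_{i=1}^N\pi_i\{p_X(\cdot-z_i)-p\},\qquad\pi\in(0,\epsilon)^N.$$
For small $\epsilon$, this density arises by mixing the law of $\mu_t$ with point masses, and $\{p_\pi\ge\tau\}\subset\mathcal O$. The map $(x,\pi)\mapsto F_{p_\pi}(x)$ is a submersion on $\mathcal O\times O(m)\times(0,\epsilon)^N$.

The semialgebraic set $\mathcal K$ is a finite union of smooth submanifolds. By the parametric transversality theorem, $F_{p_\pi}$ is transverse to all of them for almost every $\pi$. A normal vector at $z_0$ is orthogonal to the tangent space at $z_0$ of any submanifold of $\mathcal K$ through $z_0$. If it is also orthogonal to the range of $F'_{p_\pi}$, it must be zero. Thus $p_\pi$ is regular for almost every $\pi$.

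(ii) We first prove a version of Robinson's stability theorem [23] for perturbations that are merely continuous.

*Claim. There are $\epsilon_0,C>0$ with the following property. Let $\|g-p\|_{C^3}\le\epsilon_0$ and $0<\eta\le\epsilon_0$. Let $\Phi$ be continuous with $\sup|\Phi-F_g|\le\eta$, and let $\mathrm{dist}(F_g(x),\mathcal K)\le\eta$. Then $\Phi(x')\in\mathcal K$ for some $x'$ with $|x'-x|\le C\eta$.*

For $\epsilon<\tau$, the sets $\{x:\mathrm{dist}(F_p(x),\mathcal K)\le\epsilon\}$ are compact, and they decrease to $F_p^{-1}(\mathcal K)$ as $\epsilon\downarrow0$. It therefore suffices to prove the claim for $x$ in a neighborhood of a fixed $x_0$ with $z_0=F_p(x_0)\in\mathcal K$.

Work in a chart at $x_0$ and put $J=F_p'(x_0)$. The vectors $J\xi-s(z-z_0)$, with $\xi$ arbitrary, $s\ge0$ and $z\in\mathcal K$, form a convex cone. By regularity, it lies in no closed half-space, so it equals $\mathbb J$. Let $e_i$ run through an orthonormal basis of $\mathbb J$ and its negative, and write
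$$e_i=J\xi_i-s_i(z_i-z_0),\qquad s_i\ge0,\quad z_i\in\mathcal K.$$
For $e\in\mathbb J$, set $c_i(e)=\langle e,e_i\rangle_+$, so that $e=\sum_ic_i(e)e_i$. Let $z$ be the point of $\mathcal K$ nearest to $F_g(x)$, and define
$$x(e)=x+\sum_ic_i(e)\xi_i,\qquad z(e)=z+\sum_ic_i(e)s_i(z_i-z),\qquad\Psi(e)=\Phi(x(e))-z(e).$$
By convexity, $z(e)\in\mathcal K$ for small $|e|$. Furthermore,
$$\begin{aligned}\Psi(e)-e={}&(\Phi-F_g)(x(e))+\{F_g(x)-z\}\\&+\{F_g(x(e))-F_g(x)-J(x(e)-x)\}+\sum_ic_i(e)s_i(z-z_0).\end{aligned}$$
The first line has norm at most $2\eta$. The second has norm at most $|e|/2$ once $|x-x_0|$, $\epsilon_0$ and $|e|$ are small. So $e\mapsto e-\Psi(e)$ maps the ball $|e|\le4\eta$ continuously into itself. Brouwer's theorem gives an $e$ in this ball with $\Psi(e)=0$. The point $x'=x(e)$ proves the claim.

Now $|F_f-F_g|\le\|f-g\|_{C^2}$. The claim with $\Phi=F_g$ shows that every point of $R^\delta(f)$ lies within $C(\|f-g\|_{C^2}+\delta)$ of $R(g)$.

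Conversely, let $z^*=(1,0,\mathrm{diag}(0_k,-I_{m-k}))$ and apply the claim to $\Phi=F_f-sz^*$ with small $s>0$. Points of $\mathcal K+sz^*$ belong to $\mathcal K$ and satisfy all its inequalities strictly. Hence every point of $R(g)$ lies within $C(\|f-g\|_{C^2}+s)$ of $R^\circ(f)$. Let $s\downarrow0$. The same step, started from $R(p)\ne\emptyset$, shows that $R^\circ(f)$ and $R^\circ(g)$ are nonempty. □

*Proof of Theorem 4.* Put $\check p=\hat p(\cdot+\Delta_n)$, so that $R(\check p)=\hat R-\Delta_n$. By Theorem 3(ii), with probability tending to one,
$$d_H(\hat R,R+\Delta_n)\le C\|\check p-p\|_{C^2}.$$
Theorem 1 and Lemma 1(ii) give the bounds in (i) and (ii). Also $d_H(R+z,R)=|z|$ for every $z$, as one sees at a point of $R$ that maximizes $\langle z,\cdot\rangle$. Thus $d_H(\hat R,R)=|\Delta_n|+o_P(a_n)$, which completes (i).

For (iii), let $p_{tB}=p+\frac t2\langle B,\nabla^2p\rangle$ and $\kappa_t(B)=t^{-1}d_H(R(p_{tB}),R)$. On any bounded set of matrices, Theorem 3(ii) gives for small $t$
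$$|\kappa_t(B)-\kappa_t(B')|\le C|B-B'|,\qquad\kappa_t(0)=0,\tag{A.9}$$
where $C$ does not depend on the set.

Fix $B$. For small $t$, all the sets $R(p_{tB})$ lie in one cube, and $p$ is analytic. Hence $t\mapsto\kappa_t(B)$ is defined by a first-order formula involving polynomials and analytic functions restricted to a cube. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. By the monotonicity theorem [10, Sect. 4], such a function is monotone on some interval $(0,t_0)$. It is bounded by (A.9), so $\kappa(B)$ exists. Again by (A.9), $\kappa$ is Lipschitz and the convergence is locally uniform.

Apply Theorem 3(ii) with $f=\check p$ and $g=p+\frac12\langle S_n,\nabla^2p\rangle$. Together with Theorem 1(ii), it yields
$$a_n^{-2}d_H(\hat R,R+\Delta_n)=\kappa_{a_n^2}(a_n^{-2}S_n)+o_P(1)=\kappa(a_n^{-2}S_n)+o_P(1).$$
The joint limit follows from Lemma 1(ii).

It remains to prove positivity. Near $y_0$, the projected gradients of $p_{tB}$ are uniformly Lipschitz and vanish on $R(p_{tB})$. Since $\nabla p(y_0)=0$, their value at $y_0$ is
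$$\tfrac t2\,\Pi(y_0)\nabla\langle B,\nabla^2p\rangle(y_0)+O(t^2).$$
It follows that $\kappa(B)\ge|\langle B_0,B\rangle|$ for some symmetric $B_0\ne0$.

Up to an additive constant, $\langle B_0,S\rangle$ is a double Wiener–Itô integral with kernel $\{f_2(x,x')-f_1(x)f_1(x')\}B_0$. The scalar factor is continuous on $(-\infty,0)^2$. It is positive on the diagonal there, by the strict Cauchy–Schwarz inequality. The integral is thus a nontrivial weighted sum of independent centered $\chi_1^2$ variables, and so has no atoms. Hence $\kappa(S)>0$ almost surely. □

*Proof of Theorem 5.* We first show that
$$a_b^{-2}\hat\Sigma_b\to_PV\qquad(b\to\infty,\ b/n\to0).\tag{A.10}$$
After division by $a_b$, both $\Delta_n$ and the block means of $\mu_t-\theta$ tend to zero in $L^2$. It thus suffices to treat the average of $\xi_i\xi_i^{\mathrm T}$, where
$$\xi_i=\sum_lC_l\varepsilon_{i-l},\qquad C_l=(ba_b)^{-1}\sum_{t=1}^bA_{l+t},$$
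and $A_j=0$ for $j<0$. The expectation of this average tends to $V$. By (A2), for $r\ge0$,
$$\omega(r):=\sum_l|C_l||C_{l+r}|\le\frac C{b^{1+2d}}\sum_{t,t'=1}^b(1+|r+t-t'|)^{2d-1}\le C(1+r/b)^{2d-1}.$$
For bounded innovations, expanding fourth moments bounds the covariances between entries of $\xi_i\xi_i^{\mathrm T}$ and $\xi_{i+r}\xi_{i+r}^{\mathrm T}$ by $C\omega(r)^2$. The variance of the average then tends to zero.

In general, split $\varepsilon_t$ into a bounded centered part and a centered part of $L^2$ norm at most $\eta\le1$. Dropping the second part changes the average by at most $C\eta$ in $L^1$, uniformly in $n$ and $b$. Letting $\eta\downarrow0$ proves (A.10).

Since $b_2^2/b_1\sim n$, it follows that $a_n^{-2}\hat V_n\to_PV$ and $\hat d\to_Pd$. In particular, $\delta_n\log n/a_n$ has a positive limit in probability, and $\mathbf P(-\Delta_n\in\hat E)\to1-\alpha$.

By Theorem 1(i), $\|\hat p(\cdot+\Delta_n)-p\|_{C^2}\le\delta_n$ with probability tending to one. On this event,
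$$R+\Delta_n+\hat E\ \subset\ C_\alpha\ \subset\ R^{2\delta_n}(p)+\Delta_n+\hat E.\tag{A.11}$$
The first inclusion gives the coverage bound in (i).

On a cube containing $\{p\ge\tau/2\}$, the function $\varrho(y)=\min_Q\mathrm{dist}(F_p(y,Q),\mathcal K)$ is continuous and definable in $\mathbb R_{\mathrm{an}}$. Its zero set is $R$. For such a function, the Łojasiewicz inequality [10, Sect. 4] states that $\mathrm{dist}(y,R)\le C\varrho(y)^\vartheta$ for some $\vartheta\in(0,1]$. Hence $R^\delta(p)\subset R+\mathbb B(C\delta^\vartheta)$ for small $\delta$. With (A.11), this completes (i).

If $p$ is regular, the last inclusion holds with $\vartheta=1$ by Theorem 3(ii). On the event (A.11), coverage then implies $R\subset R+E_n$, where $E_n=\Delta_n+\hat E+\mathbb B(C\delta_n)$. Since $R$ is compact and nonempty, comparing support functions shows that the support function of $E_n$ is nonnegative. The set $E_n$ is compact and convex, so it contains zero. Therefore
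$$|\hat V_n^{-1/2}\Delta_n|\le\sqrt{\chi_m^2(1-\alpha)}+o_P(1).$$
The probability of this event tends to $1-\alpha$. □

*Proof of Theorem 6.* (i) Put $\Delta(s)=\sum_tw_t(s)(\mathbf Y_t-\theta)$. By Theorem 4(i),
$$d_H(R_n^*,R)=|\Delta(\hat d)|+o_P(a_n).$$
Fix $d'\in(d,1/2)$ and let $z_t=t(n+1-t)/(n+1)^2$. For $0\le s\le d'$, both $w_t(s)$ and $|w_t'(s)|$ are at most $Cn^{-1}z_t^{-d'}(1+|\log z_t|)$. Their sums of squares are thus $O(1/n)$. The absolute autocovariances of $\mathbf Y_t$ up to lag $n$ sum to $O(n^{2d})$, so $\mathbf E|\Delta'(s)|^2\le Ca_n^2$. When $\hat d\le d'$, we obtain
$$|\Delta(\hat d)-\Delta(d)|^2\le|\hat d-d|\int_0^{d'}|\Delta'(s)|^2\,ds=o_P(a_n^2).$$

Let $w(t)=\Gamma(2-2d)\Gamma(1-d)^{-2}\{t(1-t)\}^{-d}$, a probability density on $(0,1)$, and let $f_w(x)=\int_0^1w(t)(t-x)_+^{d-1}dt$. We use the identity (see [18, Sect. 2])
$$\int_0^1\{t(1-t)\}^{-d}|t-t'|^{2d-1}\,dt=\Gamma(d)\Gamma(1-d)\qquad(0<t'<1).$$
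With (A.4), it gives
$$\int f_w^2=\int f_wf_1=c_d\frac{\Gamma(d)\Gamma(2-2d)}{\Gamma(1-d)},\qquad\int f_1^2=\frac{c_d}{d(1+2d)}.$$
Hence $\int f_w^2=e(d)\int f_1^2$ and $\int(f_1-f_w)^2=(1-e(d))\int f_1^2$. As $x\uparrow1$, $f_1(x)$ tends to zero while $f_w(x)$ has a positive limit. So $e(d)<1$.

Finally, $nw_{\lceil nt\rceil}(d)$ converges to $w(t)$ and is at most $Cw(t)$. The argument for the linear form in Lemma 1(ii) therefore gives $a_n^{-1}\Delta(d)\to_d\int f_w\,dW$. This limit has the law of $e(d)^{1/2}Z$.

(ii) The estimator $R_n^*$ is translation equivariant, so the law of its error does not depend on $\theta$. Part (i) gives the upper bound.

For the lower bound, reveal the variables $\mu_t-\theta$ to the statistician. The informative data are then $\theta+\mathbf X_t$. In this Gaussian model, the best linear unbiased estimator is sufficient and has law $N(\theta,V_n^*)$. By Adenstedt's formula [1],
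$$a_n^{-2}V_n^*\to\frac{\Gamma(1-2d)\Gamma(2-2d)}{\Gamma(1-d)^2}\Sigma_\varepsilon=e(d)V.$$
Under the prior $N(0,sI)$, the posterior is a translate of $\mathbf G_s=N(0,((V_n^*)^{-1}+s^{-1}I)^{-1})$.

Write $R=R_0+\theta$. For any value of $T_n$, the set $\{\theta:d_H(T_n,R_0+\theta)\le r\}$ has diameter at most $2r$. Each translate $\Theta$ of it thus satisfies $(\Theta-\Theta)/2\subset\mathbb B(r)$. Since $\mathbf G_s$ is symmetric and log-concave,
$$\mathbf G_s(\Theta)=\{\mathbf G_s(\Theta)\mathbf G_s(-\Theta)\}^{1/2}\le\mathbf G_s(\mathbb B(r)).$$
Consequently, $\sup_\theta\mathbf P_\theta(d_H(T_n,R)>r)\ge1-\mathbf G_s(\mathbb B(r))$. Let $s\to\infty$, put $r=a_nx$, and let $n\to\infty$. □

*Proof of Corollary 1.* By Remark 5, $R$ is a compact manifold without boundary. Its normal space $N_y$ is the range of $G_k'(y)^{\mathrm T}$. By Theorem 2(i) and Remark 4, the left side of (5.1) converges weakly in $C(R)$ to $|P_yV^{-1/2}Z|^2$, where $P_y$ is the orthogonal projection onto $V^{1/2}N_y$.

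At a point $y$ that maximizes $\langle V^{-1}Z,\cdot\rangle$ on $R$, we have $V^{-1}Z\in N_y$, and so $P_yV^{-1/2}Z=V^{-1/2}Z$. The supremum of the limit over $R$ is therefore $|V^{-1/2}Z|^2\sim\chi_m^2$. Since $\max_R\lambda_{k+1}<0$, the condition on $\hat\lambda_{k+1}$ holds on all of $R$ with probability tending to one. □

## References

1. R.K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence, *Ann. Stat.*, **2**:1095–1107, 1974.
2. B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Stat.*, **36**:299–303, 1965.
3. J. Beran and K. Telkmann, On nonparametric density estimation for multivariate linear long-memory processes, *Commun. Stat., Theory Methods*, **47**:5460–5473, 2018.
4. J. Beran and K. Telkmann, On nonparametric ridge estimation for multivariate long-memory processes, *Lith. Math. J.*, **60**:291–314, 2020.
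5. J. Beran and K. Telkmann, On inference for modes under long memory, *Scand. J. Stat.*, **48**:429–455, 2021.
6. Y.-C. Chen, C.R. Genovese, and L. Wasserman, Asymptotic theory for density ridges, *Ann. Stat.*, **43**:1896–1928, 2015.
7. C.-F. Chung, Sample means, sample autocovariances, and linear regression of stationary multivariate long memory processes, *Econom. Theory*, **18**:51–78, 2002.
8. R. Dahlhaus, Efficient location and regression estimation for long range dependent regression models, *Ann. Stat.*, **23**:1029–1047, 1995.
9. J. Damon, Generic structure of two-dimensional images under Gaussian blurring, *SIAM J. Appl. Math.*, **59**:97–138, 1998.
10. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84**:497–540, 1996.
11. D.A. Freedman, On tail probabilities for martingales, *Ann. Probab.*, **3**:100–118, 1975.
12. C.R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, Nonparametric ridge estimation, *Ann. Stat.*, **42**:1511–1545, 2014.
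13. L. Giraitis, H.L. Koul, and D. Surgailis, Asymptotic normality of regression estimators with long memory errors, *Stat. Probab. Lett.*, **29**:317–335, 1996.
14. P. Hall, B.-Y. Jing, and S.N. Lahiri, On the sampling window method for long-range dependent data, *Stat. Sin.*, **8**:1189–1204, 1998.
15. H.-C. Ho and T. Hsing, On the asymptotic expansion of the empirical process of long-memory moving averages, *Ann. Stat.*, **24**:992–1024, 1996.
16. R. Kulik, Empirical process of long-range dependent sequences when parameters are estimated, *J. Stat. Plann. Inference*, **139**:287–294, 2009.
17. J. Miller, *Relative Critical Sets in $\mathbb R^n$ and Applications to Image Analysis*, PhD thesis, University of North Carolina, 1998.
18. I. Norros, E. Valkeila, and J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, *Bernoulli*, **5**:571–587, 1999.
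19. D.N. Politis and J.P. Romano, Multivariate density estimation with general flat-top kernels of infinite order, *J. Multivariate Anal.*, **68**:1–25, 1999.
20. W. Qiao, Asymptotic confidence regions for density ridges, *Bernoulli*, **27**:946–975, 2021.
21. W. Qiao, Confidence regions for filamentary structures, 2023, arXiv:2311.17831.
22. W. Qiao, Stable density ridges: Consistency and convergence of subspace constrained mean shift, 2026, arXiv:2608.05112.
23. S.M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13**:497–513, 1976.
24. H. Sang, Y. Sang, and F. Xu, Kernel entropy estimation for linear processes, *J. Time Ser. Anal.*, **39**:563–591, 2018.
25. D. Surgailis, Zones of attraction of self-similar multiple integrals, *Lith. Math. J.*, **22**:327–340, 1982.
26. D. Surgailis, Stable limits of sums of bounded functions of long-memory moving averages with finite variance, *Bernoulli*, **10**:327–355, 2004.
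27. W.B. Wu, Empirical processes of long-memory sequences, *Bernoulli*, **9**:809–831, 2003.
28. W.B. Wu and J. Mielniczuk, Kernel density estimation for linear processes, *Ann. Stat.*, **30**:1441–1459, 2002.
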